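# ACCELERATING CIMMINO'S METHOD BY INTERSECTING WITH A RANDOM HYPERPLANE

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article studies a procedure of Appleby and Smolarski that accelerates Cimmino's method by following a line until it meets a hyperplane named in advance. Taking the rows of the system in any prescribed order can fail, so the hyperplane is taken instead to be a new Gaussian combination of the equations at each iteration. For a consistent system and the line through the current point and a later centroid, the error then decays almost surely with convergence factor exactly $(\kappa-1)/(\kappa+1)$. Here $\kappa$ is the condition number of the step matrix on the eigenspaces present in the initial residual. This is the factor of the best constant relaxation, obtained with no knowledge of the spectrum. For the line through two centroids, an upper bound on the factor is proved. With one sweep per centroid, the bound is sharp to first order in $1/\kappa$.

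**Key words.** Linear systems, row action methods, Cimmino, line acceleration, random sketching, convergence factor

**AMS subject classifications.** 65F10, 65B99, 60G42

## 1. Introduction

This article concerns the projection of a vector $f\in\mathbb R^m$ onto the solution set of a consistent system $Gx=c$ of $n$ equations. The linear acceleration (LA) method of Appleby and Smolarski [2] computes two centroids by Cimmino's algorithm [6] and then moves along the line joining them.

The simplest of their distance procedures, Procedure A in the appendix of [2], stops where the line meets a designated hyperplane. It did very well on their first set of test matrices but sometimes cycled on others, and they mention changing the hyperplane at each iteration as an alternative. No convergence result is given for either version.

We ask whether hyperplanes chosen *without looking at the iterates* can make this procedure converge on every consistent system, and at what rate. No fixed ordering of the rows will do. However, every combination $\xi^T(Gx-c)=0$ of the equations also contains the solution set, and we draw $\xi$ from the standard normal distribution. We call this Procedure R.

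The step length then has a Cauchy distribution, and the expected error after one iteration is in general infinite. Nevertheless, the following statements hold with probability one in exact arithmetic. The condition number $\kappa$ is defined in section 2.

- If the line joins the current point to a later centroid, as in the methods of Pierra [14] and Dax [7], the convergence factor exists and *equals* $(\kappa-1)/(\kappa+1)$. It does not depend on the dimension, on the interior eigenvalues, or on the sizes of the nonzero eigencomponents of the initial residual. This is the main result.
- If the line joins two centroids, as in [2], the factor is at most $1-1/\kappa$ times that of the preliminary Cimmino sweeps. With one sweep per centroid, this bound is sharp to first order. Thus the extra centroid can nearly double the number of iterations.

Section 2 sets up notation and shows by example why the rows themselves do not suffice, and section 3 reviews earlier work. Section 4 describes Procedure R and proves the main result. Section 5 treats lines through two centroids, section 6 gives exact factors for systems with two eigenvalues, and section 7 contains a brief evaluation.

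## 2. Background and Example

Assume that the rows $g_i^T$ of $G$ have unit length and that $\operatorname{rank}G\ge2$. A Cimmino *sweep* replaces a point by the centroid of its projections onto the $n$ hyperplanes:
$$\operatorname{Cim}(x)=x-\tfrac1nG^T(Gx-c).$$
It multiplies the residual $r=Gx-c$ by $T=I-\frac1nGG^T$. Since $\frac1nGG^T$ has trace one and rank at least two, the eigenvalues of $T$ on the range of $G$ lie in $(0,1)$.

Fix integers $a\ge0$ and $b\ge1$, and put
$$x_A=\operatorname{Cim}^a(x_{\rm old}),\qquad x_B=\operatorname{Cim}^b(x_A),\qquad x_{\rm new}=x_A+\delta(x_B-x_A).$$
The LA method has $a\ge1$, while the methods of Pierra and Dax use a line with $a=0$. Write
$$S=T^a,\qquad K=I-T^b.$$
The residual at $x_A$ is $u=Sr_{\rm old}$, and $r_{\rm new}=(I-\delta K)u$. The point $x_{\rm new}$ satisfies $\xi^T(Gx-c)=0$ when
$$\delta=\frac{\xi^Tu}{\xi^TKu}.\tag{2.1}$$
Procedure A takes $\xi$ to be a coordinate vector. The choice $\xi=u$ gives Pierra's step when $b=1$, and $\xi=Ku$ gives the residual-minimizing step used by Dax.

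Let $x_0=f,x_1,x_2,\dots$ be the iterates, $r_t$ their residuals, and $x^*$ the projection of $f$ onto the solution set. Each $x_t-x^*$ lies in the range of $G^T$. Hence $\|x_t-x^*\|$ and $\|r_t\|$ agree up to fixed factors, and it suffices to study residuals.

Let $0<\lambda_1<\dots<\lambda_d$ be the distinct eigenvalues of $K$ in whose eigenspaces $r_0$ has a nonzero component, and set
$$\kappa=\lambda_d/\lambda_1 .$$
If $b=1$, then for almost every $f$ this is the squared ratio of the extreme nonzero singular values of $G$.

All residuals stay in the span of these $d$ components. Normalizing the components gives an orthonormal basis $e_1,\dots,e_d$ in which
$$K=\operatorname{diag}(\lambda_j),\qquad S=\operatorname{diag}(s_j),\qquad 1\ge s_1\ge\dots\ge s_d>0,$$
and in which $r_0$ has no zero coordinate. We use these coordinates for residuals from section 4 on. If $d=1$, the first line passes through $x^*$, so **we assume $d\ge2$ throughout.**

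The following example shows what can happen when rows are used in a prescribed order. Take $a=b=1$ and three lines through the origin of $\mathbb R^2$, at angles $\phi_1=0$, $\phi_2=10^{-3}$ and $\phi_3=\pi/4$. A sweep multiplies $x$ by $C=I-\frac13G^TG$. This matrix has trace one, so $C^2-C=-(\det C)I$ and the acceleration line is parallel to $x_{\rm old}$.

Suppose that $x_{\rm old}\neq0$ lies on line $i$. Every point of the acceleration line is then at distance $\chi_i\|x_{\rm old}\|$ from line $i$, where
$$\chi_i=\tfrac16\Big|\sum_l\sin2(\phi_l-\phi_i)\Big|>\tfrac17 .$$
If line $i$ is designated again, there is no intersection. If line $j\ne i$ is designated, then
$$\|x_{\rm new}\|=\frac{\chi_i}{|\sin(\phi_i-\phi_j)|}\,\|x_{\rm old}\|.$$
This ratio always exceeds $1/7$, and it exceeds $1000/7$ for the nearly parallel pair.

In any sequence of three row indices without immediate repetitions, some unordered pair accounts for at least a third of the first $t$ transitions for infinitely many $t$. Number the rows so that this is the nearly parallel pair. For those $t$ the error has grown by at least $(10/7)^t$. Thus every prescribed order breaks down or is unbounded, for some numbering of these rows and almost every $f$.

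## 3. History of Line Acceleration Methods

The number $(\kappa-1)/(\kappa+1)$ has two classical meanings. It is the factor of the best constant step, $\delta=2/(\lambda_1+\lambda_d)$ (for Cimmino's method, cf. [16]). It is also Kantorovich's worst-case bound for exact line search [12].

Akaike [1] showed that the residuals of steepest descent approach the plane of the two extreme eigenvectors, with a limiting factor that depends on the starting point. Our proof also establishes a collapse onto that plane. Akaike's argument rests on a variance that increases at each step, and random steps destroy this monotonicity. Moreover, the interior components here decay at the same exponential rate as the extreme ones, so the collapse cannot be deduced by comparing rates.

A step determined by a linear functional, as in (2.1), is the lowest order case of modified minimal polynomial extrapolation. Sidi, Ford, and Smith [17] analyze that method for fixed functionals applied far along the unaccelerated sequence. The induced dimension reduction method [18] also intersects lines with a fixed hyperplane. It retains earlier iterates, however, whereas the procedure considered here keeps only the current point.

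Random step lengths have been studied as well. Raydan and Svaiter [15] multiply the exact step by a random number between 0 and 2, which preserves descent. Kalousek [11] uses a distribution built from spectral bounds and obtains a faster rate than the one found here. Procedure R neither preserves descent nor uses such bounds.

For $a=0$, Procedure R is sketched GMRES [3, 5, 13], restarted after each step with a new sketch of *one row*. The usual analysis assumes that the sketch nearly preserves norms on the Krylov space (cf. [5, (3.5)], and [9] for restarts). A single row annihilates a direction in every plane, so it never has this property. Exact mean square formulas for Gaussian sketches are known [4, 8], but for one unknown the mean square is finite only with at least three rows. We know of no earlier result that determines the convergence factor of the restarted iteration.

## 4. The Random Hyperplane Procedure

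**ALGORITHM 1 (PROCEDURE R).** *Input*: $G$, $c$, $f$, and integers $a\ge0$, $b\ge1$. *Output*: approximations $x_t$ to $x^*$. Starting from $x_0=f$, do the following for $t=0,1,2,\dots$

1. Compute $x_A=\operatorname{Cim}^a(x_t)$ and $x_B=\operatorname{Cim}^b(x_A)$.
2. Draw $\xi\in\mathbb R^n$ with independent standard normal entries, independently of all earlier draws.
3. Set $\delta_t=\xi^T(Gx_A-c)\,/\,\xi^TG(x_A-x_B)$.
4. Set $x_{t+1}=x_A+\delta_t(x_B-x_A)$.

Put $p_t(\lambda)=\prod_{l<t}(1-\delta_l\lambda)$. The coordinates of the residual are then
$$r_{t,j}=s_j^t\,p_t(\lambda_j)\,r_{0,j}.\tag{4.1}$$

**THEOREM 4.1.** *Let $a=0$ and $b\ge1$. For each real $\lambda$, almost surely*
$$\lim_{t\to\infty}|p_t(\lambda)|^{1/t}=\frac{|\lambda-\lambda_1|+|\lambda-\lambda_d|}{\lambda_1+\lambda_d}.\tag{4.2}$$
*In particular, almost surely*
$$\lim_{t\to\infty}\|x_t-x^*\|^{1/t}=\frac{\kappa-1}{\kappa+1},$$
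*and each of the $d$ components of the residual has this same convergence factor.*

The proof depends on two lemmas. For $u\in\mathbb R^d$ with no zero coordinate, let $P(u)=\operatorname{Span}\{u,Ku\}$. Let $V$ be a $d\times2$ matrix whose columns are an orthonormal basis of this plane. We write $\|\cdot\|_*$ for the sum of the singular values of a matrix.

**LEMMA 4.2.** *Let $u$ have no zero coordinate, let $\delta$ be given by (2.1) with $\xi$ standard normal, and put $r'=(I-\delta K)u$.*

(i) *The line spanned by $r'$ is uniformly distributed in $P(u)$. For every matrix $B$ with $BV\ne0$,*
$$\mathbb E\log\frac{\|Br'\|}{\|r'\|}=\log\frac{\|BV\|_*}{2}.$$

(ii) *For every real $\lambda$,*
$$\mathbb E\log|1-\delta\lambda|=\log\frac{\|(K-\lambda I)u\|}{\|Ku\|}.$$

*The random logarithms in* (i) *and* (ii) *have variances bounded by an absolute constant. Almost surely, $r'$ has no zero coordinate.*

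*Proof.* The projection of $\xi$ onto $P(u)$ is a standard normal vector in that plane, and $r'$ is a nonzero vector of the plane orthogonal to it. This gives the uniform distribution.

Let $\sigma_1\ge\sigma_2\ge0$ be the singular values of $BV$. Then $\|Br'\|/\|r'\|$ is distributed as
$$|\sigma_1\cos\vartheta+i\sigma_2\sin\vartheta|=\Big|\frac{\sigma_1+\sigma_2}2+\frac{\sigma_1-\sigma_2}2e^{-2i\vartheta}\Big|$$
with $\vartheta$ uniform. Jensen's formula gives the mean of its logarithm. The quantity lies between $\sigma_1|\cos\vartheta|$ and $\sigma_1$, which bounds the variance of its logarithm.

For (ii), note that
$$1-\delta\lambda=\frac{\xi^T(K-\lambda I)u}{\xi^TKu}=\frac{\|(K-\lambda I)u\|}{\|Ku\|}\cdot\frac{Z_1}{Z_2},$$
where $Z_1$ and $Z_2$ are standard normal, though possibly dependent. The variables $\log|Z_1|$ and $\log|Z_2|$ have the same mean and finite variance. Taking $\lambda=\lambda_j$ proves the last assertion. ∎

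In particular, Algorithm 1 is almost surely defined for all $t$. We write $u_t=Sr_t$ and $P_t=P(u_t)$, with orthonormal basis $V_t$. The symbol $\mathbb E_t$ denotes expectation conditional on the draws that determine $x_t$.

We will repeatedly use the strong law for martingales [10, Theorem 2.18]: if the increments of a martingale $M_t$ have uniformly bounded second moments, then $M_t=o(t)$ almost surely, and hence $\max_{l\le t}|M_l|=o(t)$.

Apply this law first with Lemma 4.2(ii), and then with Lemma 4.2(i) for the step that produced $r_l$. For any $a\ge0$ and any real $\lambda$, almost surely
$$\begin{aligned}\log|p_t(\lambda)|&=\sum_{l=0}^{t-1}\log\frac{\|(K-\lambda I)Sr_l\|}{\|KSr_l\|}+o(t)\\&=\sum_{l=0}^{t-2}\log\frac{\|(K-\lambda I)SV_l\|_*}{\|KSV_l\|_*}+o(t).\end{aligned}\tag{4.3}$$
The rate is therefore determined by where the planes $P_l$ spend their time.

The next lemma is the central step. Fix $1<j<d$ and put $A=K-\lambda_jI$. Write $A=A_-+A_+$, where $A_-$ retains the negative diagonal entries and $A_+$ the positive ones. Define
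$$h_j(u)=|u_j|\Big(\frac1{\|A_-u\|^2}+\frac1{\|A_+u\|^2}\Big)^{1/2}=\frac{|u_j|\,\|Au\|}{\|A_-u\|\,\|A_+u\|}.$$
This quantity is unchanged by scaling $u$. It is small when the $j$th coordinate is small compared with both the part of $u$ before it and the part after it.

**LEMMA 4.3.** *In the setting of Lemma 4.2, for $1<j<d$,*
$$\mathbb E\log h_j(r')\le\log h_j(u)-c_0\min\{1,h_j(u)^2\}.$$
*Here $c_0>0$ depends only on a lower bound for the gaps $\lambda_{i+1}-\lambda_i$ and an upper bound for $\lambda_d-\lambda_1$. The variance of $\log h_j(r')$ is bounded by an absolute constant.*

*Proof.* Assume $\|u\|=1$. Put $\mu=u^TKu$, $\sigma=\|(K-\mu I)u\|$, and
$$\varphi(x)=\|(K-xI)u\|^2=\sigma^2+(x-\mu)^2 .$$
Take $u$ and $(K-\mu I)u/\sigma$ as the columns of $V$. Its rows then satisfy
$$\|e_i^TV\|^2=u_i^2\,\varphi(\lambda_i)/\sigma^2,\tag{4.4}$$
and in particular $\|e_j^TV\|=|u_j|\,\|Au\|/\sigma$.

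Write $\ell_\pm=\|A_\pm u\|$ and $N_\pm=\|A_\pm V\|_*$. Apply Lemma 4.2(i) with $B=e_j^T$, $A$, $A_-$ and $A_+$. This gives the variance bound and the identity
$$\mathbb E\log h_j(r')=\log\frac{\|e_j^TV\|\,\|AV\|_*}{N_-N_+}.$$
Since $\|AV\|_*\le N_-+N_+$, it follows that
$$\mathbb E\log h_j(r')-\log h_j(u)\le\log\Big(\frac{\ell_-\ell_+}{\sigma N_-}+\frac{\ell_-\ell_+}{\sigma N_+}\Big).\tag{4.5}$$

Let $y_i=|\lambda_i-\lambda_j|$. The numbers $y_i^2u_i^2/\ell_-^2$ for $i<j$ are weights summing to one, and so are the numbers $y_i^2u_i^2/\ell_+^2$ for $i>j$. Let $\beta_-$ and $\beta_+$ be the means of $y_i$ under these two sets of weights.

The norm $\|\cdot\|_*$ dominates the Frobenius norm. By (4.4) and the convexity of $\varphi$,
$$\sigma^2N_-^2\ge\sum_{i<j}y_i^2u_i^2\,\varphi(\lambda_j-y_i)\ge\ell_-^2\,\varphi(\lambda_j-\beta_-).$$
In the sum of squares defining $\varphi(\lambda_j-\beta_-)$, discard the terms with $i<j$. Since $y\mapsto(1+\beta_-/y)^2$ is convex for $y>0$,
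$$\begin{aligned}\varphi(\lambda_j-\beta_-)&\ge\beta_-^2u_j^2+\sum_{i>j}y_i^2u_i^2\Big(1+\frac{\beta_-}{y_i}\Big)^2\\&\ge\beta_-^2u_j^2+\ell_+^2\Big(1+\frac{\beta_-}{\beta_+}\Big)^2.\end{aligned}$$

Set $\theta=\beta_+/(\beta_-+\beta_+)$ and $\beta=\beta_-\beta_+/(\beta_-+\beta_+)$. The last two displays, together with their counterparts with the two sides exchanged, give
$$\frac{\ell_-\ell_+}{\sigma N_-}\le\frac{\theta}{\sqrt{1+\beta^2u_j^2/\ell_+^2}},\qquad\frac{\ell_-\ell_+}{\sigma N_+}\le\frac{1-\theta}{\sqrt{1+\beta^2u_j^2/\ell_-^2}}.$$

Both $\beta_\pm$ lie between the smallest gap and $\lambda_d-\lambda_1$. Thus $\theta$, $1-\theta$ and $\beta$ are bounded below by positive constants of the stated kind. At least one of $u_j^2/\ell_\pm^2$ is at least $h_j(u)^2/2$, and $1-(1+x)^{-1/2}\ge\frac14\min\{1,x\}$ for $x\ge0$. The argument of the logarithm in (4.5) is therefore at most $1-c_0\min\{1,h_j(u)^2\}$, and the lemma follows. ∎

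*Proof of Theorem 4.1.* Here $S=I$ and $u_t=r_t$. Fix $0<\varepsilon<1$ and $1<j<d$. By Lemma 4.3,
$$\log h_j(r_t)\le\log h_j(r_0)+M_t-c_0\sum_{l<t}\min\{1,h_j(r_l)^2\},$$
where $M_t$ is a martingale whose increments have bounded second moments.

Let $J_t$ count the times $l\le t$ with $h_j(r_l)\ge\varepsilon$. If $J_t\ge1$, applying the inequality at the last of these times gives
$$c_0\varepsilon^2(J_t-1)\le\log\frac{h_j(r_0)}{\varepsilon}+\max_{l\le t}|M_l|.\tag{4.6}$$
Hence $J_t=o(t)$ almost surely. Outside a set of times of density zero, we therefore have $h_j(r_t)<\varepsilon$ for all interior $j$ at once.

Let $u=r_t$ at such a time. Then $|u_j|\le\varepsilon\min\{\|A_-u\|,\|A_+u\|\}$ for each interior $j$. Induction upward on $j$ gives $|u_j|=O(\varepsilon)|u_1|$, and induction downward gives $|u_j|=O(\varepsilon)|u_d|$. The implied constants depend only on $K$.

The plane $P(u)$ contains $(K-\lambda_dI)u$ and $(K-\lambda_1I)u$. After normalization, these vectors are within $O(\varepsilon)$ of $\pm e_1$ and $\pm e_d$, respectively. So $P(u)$ is within $O(\varepsilon)$ of the plane
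$$E=\operatorname{Span}\{e_1,e_d\}.$$
(When $d=2$, it equals $E$ at all times.)

The kernel of $K-\lambda I$ has dimension at most one. Hence the summand in the second line of (4.3) is a continuous, and thus bounded, function on the compact set of planes in $\mathbb R^d$. Letting $\varepsilon\to0$ along a sequence shows that its time average converges almost surely to its value at $E$, which is
$$\log\frac{|\lambda_1-\lambda|+|\lambda_d-\lambda|}{\lambda_1+\lambda_d}.$$
This proves (4.2). For $\lambda_1\le\lambda\le\lambda_d$, the limit in (4.2) equals $(\kappa-1)/(\kappa+1)$, and (4.1) gives the remaining assertions. ∎

The proof used only that $K$ is symmetric positive definite on the space containing the residuals. Theorem 4.1 therefore also holds for relaxed sweeps with parameter $0<\alpha\le2$, including Cimmino's original reflections. It holds as well for the gradient method on any symmetric positive definite system.

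**COROLLARY 4.4.** *Let $a=0$, and let $Y$ be the quotient of two independent standard Cauchy variables. Almost surely, the empirical distribution of the steps $\delta_t$ converges weakly to the distribution of*
$$\frac{1-Y}{\lambda_d-\lambda_1Y}.$$
*The limiting proportion of negative steps is $\Pr(1<Y<\kappa)$, which tends to $1/4$ as $\kappa\to\infty$.*

*Proof.* Let $F$ be bounded and continuous. Conditioning twice, as in (4.3), replaces the time average of $F(\delta_l)$ by that of a continuous function of $P_{l-1}$. By the preceding proof, the limit is the mean of $F(\delta)$ when $u$ has a uniform direction in $E$. A countable family of functions $F$ suffices for weak convergence.

For such $u$, the direction of $r'$ is uniform in $E$ and independent of $u$. Hence
$$\frac{1-\delta\lambda_d}{1-\delta\lambda_1}=\frac{r'_d/r'_1}{u_d/u_1}$$
is distributed as $Y$, and solving for $\delta$ gives the stated law. This law has no atoms, and $\delta<0$ exactly when $1<Y<\kappa$. Finally, $Y$, $-Y$ and $1/Y$ have the same distribution, so $\Pr(Y>1)=1/4$. ∎

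A negative step enlarges every component of the residual. On an ill-conditioned system, the optimal stationary factor is thus attained even though nearly a quarter of the steps move away from the solution.

## 5. Lines Through Two Centroids

We now allow preliminary sweeps, as in the LA method.

**THEOREM 5.1.** *For all $a\ge0$ and $b\ge1$, almost surely*
$$\limsup_{t\to\infty}\|x_t-x^*\|^{1/t}\le s_1\Big(1-\frac1\kappa\Big).$$

Since $\lambda_d<1$, this bound is smaller than $s_1(1-\lambda_1)$, the factor of the $a+b$ Cimmino sweeps that one iteration uses.

*Proof.* Put $q=s_1(1-1/\kappa)$ and fix $j$. For $i\ge j$ we have $0\le\lambda_i-\lambda_j\le(1-1/\kappa)\lambda_i$. Hence, for every $u$,
$$\|(K-\lambda_jI)u\|\le(1-1/\kappa)\|Ku\|+\lambda_j\sum_{i<j}|u_i|.$$
Also $\lambda_j|u_j|\le\|Ku\|$. Lemma 4.2(ii), with $u=Sr_t$, now gives
$$|r_{t+1,j}|\le e^{M_{t+1}-M_t}\Big(q|r_{t,j}|+\sum_{i<j}|r_{t,i}|\Big),$$
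where $M_t$ is a martingale with $M_0=0$ whose increments have bounded second moments. Iterating this inequality,
$$|r_{t,j}|\le e^{2\max_{l\le t}|M_l|}\Big(q^t|r_{0,j}|+\sum_{l<t}q^{t-1-l}\sum_{i<j}|r_{l,i}|\Big).$$
Induction on $j$ yields $|r_{t,j}|\le q^te^{o(t)}$ almost surely. ∎

One might expect that $1-1/\kappa$ could be replaced here by the factor of Theorem 4.1, which is about $1-2/\kappa$. This is false, because a preliminary sweep can prevent the collapse onto $E$.

**THEOREM 5.2.** *Let $a=b=1$ and $\gamma>1$. There are systems and starting points, with $d=3$ and arbitrarily large $\kappa$, for which almost surely*
$$\liminf_{t\to\infty}\|x_t-x^*\|^{1/t}\ge1-\frac\gamma\kappa .$$

*Proof.* We will choose, in this order, a small $\tau>0$, an integer $k\ge2$, a large $L$, and a small $\varepsilon\le1/4$. All implied constants are absolute.

Put $\eta=1/(k+\frac12+\varepsilon)$. Let the rows of $G$ be all $2^{k+2}$ unit vectors
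$$\big(\pm\sqrt{\eta\varepsilon},\ \pm\sqrt{\eta/2},\ \pm\sqrt\eta,\ \dots,\ \pm\sqrt\eta\,\big)\in\mathbb R^{k+2},$$
and take $c=0$ and $f=(1,\dots,1)^T$. Then $\frac1nG^TG=\eta\operatorname{diag}(\varepsilon,\frac12,1,\dots,1)$. In the coordinates of section 2,
$$K=\eta\widehat K,\qquad\widehat K=\operatorname{diag}(\varepsilon,\tfrac12,1),\qquad S=I-K,\qquad\kappa=1/\varepsilon.$$

Put $\theta_1=1/(2-2\varepsilon)$ and $\theta_3=1-\theta_1$, so that $\lambda_2=\theta_1\lambda_1+\theta_3\lambda_3$. A normal vector to $P(u)$ is
$$\nu=(\theta_1u_2/u_1,\ -1,\ \theta_3u_2/u_3)^T.$$
The tangent of the angle between $P(u)$ and $E$ is $H(u)=(\nu_1^2+\nu_3^2)^{1/2}$, which is a constant multiple of $h_2(u)$. Write $H_t=H(Sr_t)$ and $X_t=\log H_t$.

*The angle is usually small.* Replacing $K$ by $\widehat K$ in (2.1) and in the update leaves $r'$ unchanged, so Lemma 4.3 applies to $H$ with an absolute constant $c_1>0$. Multiplication by $S$ increases $\log H$ by at most $-\log(1-\eta)\le2\eta$. Hence
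$$\mathbb E_tX_{t+1}\le X_t-c_1\min\{1,H_t^2\}+2\eta.$$
As in (4.6), the times with $H_t\ge\tau$ almost surely have upper density at most $2\eta/(c_1\tau^2)$. Since $\eta<1/k$, we can choose $k$ so that both this bound and $\eta$ are at most $\tau$.

*The angle is rarely extremely small.* With $D=\operatorname{diag}(\theta_3/s_3,\,0,\,\theta_1/s_1)$, we have
$$H(Sr)=\frac{s_2|r_2|\,\|Dr\|}{|r_1|\,|r_3|}$$
for any vector $r=(r_1,r_2,r_3)^T$ without zero coordinates. Also $\|e_2^TV_t\|=H_t/\sqrt{1+H_t^2}$. Lemma 4.2(i) shows that $X_{t+1}$ has bounded conditional variance and that
$$\mathbb E_tX_{t+1}=\log\frac{H_t}{\sqrt{1+H_t^2}}+\log\frac{s_2\|DV_t\|_*}{\|e_1^TV_t\|\,\|e_3^TV_t\|}.\tag{5.1}$$
The last term is always at least $\log(s_2\theta_1)\ge-\log4$, and it is $O(1)$ when $H_t\le1$.

As $H_t\to0$, the drift $\mathbb E_tX_{t+1}-X_t$ tends to
$$\log\big[(\theta_1s_1+\theta_3s_3)(\theta_1/s_1+\theta_3/s_3)\big],$$
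which is positive because $s_1\ne s_3$. For fixed $k$, both the convergence and the positivity are uniform in $0<\varepsilon\le1/4$. So there are $\omega>0$ and $z_0<0$, depending only on $k$, such that the drift is at least $\omega$ whenever $X_t\le z_0$.

Put $Z_t=z_0-X_t$. Define $F(z)=0$ for $z\le0$ and $F'(z)=\min\{1,z/L\}$ for $z\ge0$. We claim that
$$\mathbb E_tF(Z_{t+1})\le F(Z_t)-\omega F'(Z_t)+O(1/L).\tag{5.2}$$
If $Z_t\ge0$, this follows from Taylor's inequality, since $\mathbb E_t(Z_{t+1}-Z_t)^2=O(1)$. If $Z_t<0$, then (5.1) bounds $\mathbb E_tZ_{t+1}$ above by an absolute constant. In that case (5.2) follows from the variance bound and $F(z)\le\max\{z,0\}^2/(2L)$.

The function $F$ is nonnegative and 1-Lipschitz, so $F(Z_{t+1})$ has bounded conditional variance. Summing (5.2) and using the strong law shows that the times with $Z_t\ge L$ almost surely have upper density $O(1/(\omega L))$. Choose $L$ to make this at most $\tau$.

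By Lemma 4.2(i), the normal to $P_{t+1}$ satisfies
$$|\nu_1|\ge\frac{|r_{t+1,2}|}{4\|r_{t+1}\|}=\frac{H_t\,|\cos\vartheta_t|}{4\sqrt{1+H_t^2}},$$
with $\vartheta_t$ conditionally uniform. The times with $|\cos\vartheta_t|<\tau$ almost surely have upper density at most $\tau$. Now take any $\varepsilon\le\tau^2e^{z_0-L}/6$. Outside a set of times of upper density at most $3\tau$, the normal to $P_t$ satisfies
$$\varepsilon/\tau\le|\nu_1|\le\tau,\qquad|\nu_3|\le\tau.\tag{5.3}$$

*The rate.* For a plane $P$ with orthonormal basis $V$, put $N(x)=\|(\widehat K-xI)SV\|_*$. Let $U$ be the $3\times2$ orthonormal polar factor of $\widehat KSV$, and let $\psi$ be the angle between the planes $\widehat KSP$ and $SP$. The cosines of their principal angles are $1$ and $|\cos\psi|$, and $\|S\|\le1$. Therefore
$$N(\varepsilon)\ge\operatorname{tr}\big(U^T(\widehat K-\varepsilon I)SV\big)\ge N(0)-\varepsilon(1+|\cos\psi|).$$
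Every plane contains a unit vector with first coordinate zero, so $N(0)\ge1/4$. Thus $N(\varepsilon)/N(0)\ge1-8\varepsilon$ for every plane.

The planes $SP$ and $\widehat KSP$ have normals $S^{-1}\nu$ and $\widehat K^{-1}S^{-1}\nu$. Under (5.3), their directions are within $O(\tau)$ of $\pm e_2$ and $\pm e_1$, respectively, so $|\cos\psi|=O(\tau)$. Moreover, $N(0)\ge s_3\|e_3^TV\|\ge1-O(\tau)$. For such planes,
$$N(\varepsilon)/N(0)\ge1-\varepsilon(1+O(\tau)).$$

Finally, $s_1=1-\eta\varepsilon\ge1-\tau\varepsilon$ and $\varepsilon\le\tau$. Equations (4.1) and (4.3), with $\lambda=\lambda_1$, now give
$$\liminf_{t\to\infty}\frac1t\log|r_{t,1}|\ge-\varepsilon(1+O(\tau))$$
almost surely. For small enough $\tau$ the right side is at least $-\gamma\varepsilon$, and $e^{-\gamma\varepsilon}\ge1-\gamma/\kappa$. ∎

## 6. Constraint Spaces with Two Eigenvalues

For every matrix in Set I of [2], $GG^T$ is a linear combination of the identity and the matrix of ones, so $d\le2$. For such systems Procedures A and R can be compared exactly.

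**THEOREM 6.1.** *Let $d=2$, $a\ge0$ and $b\ge1$. The convergence factor of Procedure R is almost surely*
$$\frac{s_1s_2(\lambda_2-\lambda_1)}{\lambda_1s_1+\lambda_2s_2}.$$
*Suppose instead that Procedure A always uses row $i$, that both eigencomponents of $r_0$ have a nonzero $i$th entry, and that the first step is defined. If $\lambda_1s_1=\lambda_2s_2$, the second step breaks down. Otherwise, every later step multiplies the norm of the error by*
$$\frac{s_1s_2(\lambda_2-\lambda_1)}{|\lambda_1s_1-\lambda_2s_2|}.$$

*Proof.* For Procedure R, take $V_l=I$ in (4.3). By (4.1), both components have the stated factor.

For Procedure A, the residuals $r_t$ with $t\ge1$ are nonzero. They lie on one fixed line through the origin, which by hypothesis is not a coordinate axis. Both coordinates must therefore be multiplied by the same number, so $s_1(1-\delta\lambda_1)=s_2(1-\delta\lambda_2)$. This equation has no solution if $\lambda_1s_1=\lambda_2s_2$. Otherwise, solving for $\delta$ gives the second formula. ∎

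Randomizing the hyperplane thus turns a difference in the denominator into a sum. When $a=b$, the factor for a fixed row is $s_1s_2/|1-s_1-s_2|$, which is less than one exactly when $(1+s_1)(1+s_2)<2$. Increasing the number of sweeps eventually enforces this condition. This is consistent with the report in [2] that the cycling occurred with a repeated hyperplane and one sweep per centroid.

## 7. Evaluation and Future Work

Hyperplanes chosen in advance can make line acceleration converge almost surely on every consistent system, provided that combinations of the equations are allowed. Without preliminary sweeps, one Gaussian hyperplane per iteration gives exactly the factor of optimal constant relaxation.

These results are asymptotic and assume exact arithmetic, and no numerical tests are reported. They do not show that Procedure R is faster than the line searches of Pierra or Dax, for which $(\kappa-1)/(\kappa+1)$ is the worst case. The examples of Theorem 5.2 have very large condition numbers and say little about typical problems.

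The symmetry of Cimmino's sweep cannot simply be dropped. Suppose that $K$ is a plane rotation through an angle $0<\phi<\pi/2$. Then $\|r'\|=\|u\|\sin\phi/|\cos\vartheta|$ with $\vartheta$ uniform, so the factor is $2\sin\phi$. The iteration diverges for $\phi>\pi/6$, although residual minimization converges.

Three questions remain: the exact factor for $a\ge1$ and $d\ge3$, bounds for a finite number of iterations that do not depend on the gaps between eigenvalues, and whether combinations of only a few rows can replace the Gaussian vector.
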